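\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\epshat}{\hat{\varepsilon}}

\begin{document}

\title{Provable prevalence of unstable attractors in large pulse-coupled networks with short delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the basins of unstable attractors contain all but a vanishing fraction of the initial phases in large all-to-all networks of excitatory pulse-coupled oscillators, provided the delay $\tau$ and the network size $N$ satisfy $C/N\le\tau\le c/\sqrt{N\ln N}$. This holds for every Mirollo--Strogatz potential and every total coupling strength below the firing threshold. For logarithmic potentials the attractors are period-one orbits, reached in finite time. At a small fixed delay and large $N$, one synchronized cluster whose size is a sufficiently large multiple of $N\tau$ almost always leads to an unstable attractor. Prevalence for $N\to\infty$ at fixed delay remains open.
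\end{abstract}

\maketitle

Which of its attractors a multistable system actually displays is decided by the sizes of their basins. This applies also to attractors in the sense of Milnor \cite{Milnor}, which attract a set of positive volume but need not be stable. Timme, Wolf, and Geisel \cite{TWG,TWG2} discovered that networks of pulse-coupled oscillators \cite{MS} with delayed interactions \cite{EPG} possess periodic orbits that are attracting and \textit{unstable}. They analyzed a network of six oscillators. They also found numerically that, for many parameters, the fraction $p_{\mathrm u}(N)$ of initial states leading to such attractors approaches one as the network grows.

The existence of unstable attractors has since been established rigorously, by Ashwin and Timme for a small network \cite{AT} and by Broer, Efstathiou, and Subramanian for every $N\ge3$, in an open set of parameters \cite{BES}. Their relation to heteroclinic switching has been clarified \cite{hetero}, and their instability has been traced to groups of oscillators that reach threshold together without input \cite{TWG,Zou}. The existence proofs follow specially chosen initial states. As far as we know, prevalence has been supported only by simulations.

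In this Letter we prove that $p_{\mathrm u}(N)\to1$ in a joint limit of large size and short delay, which includes $\tau=N^{-\alpha}$ for every $\frac12<\alpha<1$. No knowledge of the sequence of events during the transient is needed. Instead we count the pulses in transit. The count shows that typical initial states produce a large, exactly synchronized cluster, and that any such cluster forces the network into an unstable state.

We study the model of Ref.~\cite{TWG}. Each of $N$ phases grows at the rate $d\phi_i/dt=1$. On reaching $1$, an oscillator fires: it is reset to $0$ and emits a pulse that arrives at all \textit{other} oscillators a time $\tau>0$ later. A pulse raises the potential $u_i=U(\phi_i)$ of the receiver by
\begin{equation}
\epshat=\eps/(N-1),\qquad 0<\eps<1 .
\end{equation}
Simultaneous pulses are added. If the potential reaches or exceeds $1$, the receiver fires at once and the excess is lost. The function $U\in C^2[0,1]$ satisfies $U'>0$, $U''<0$, $U(0)=0$, and $U(1)=1$. The standard example, used in the simulations of Ref.~\cite{TWG}, is
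\begin{equation}\label{Ub}
U_b(\phi)=b^{-1}\ln\left(1+(e^b-1)\phi\right),\qquad b>0 .
\end{equation}
Initial states are points of $[0,1)^N$, with no pulse in transit.

Attractors are observed stroboscopically, as in Ref.~\cite{TWG}. Let $\Sigma$ be the set of phase vectors in $[0,1]^N$ with largest entry $1$, regarded as states without pulses in transit. Choose a reference oscillator and record all phases just before each of its firings. An initial state is in the \textit{basin} of a closed set $A\subset\Sigma$ if eventually no pulse is in transit at these moments and the records converge to $A$. Following Milnor's original definition \cite{Milnor}, $A$ is an \textit{attractor} if its basin has positive volume and no smaller closed set has the same basin up to a null set.

The return map $F$ takes a point of $\Sigma$ to the state just before the oscillators at phase $1$ fire again. It is defined if all pulses have arrived before then. Following Ref.~\cite{AT}, an attractor is \textit{unstable} if it has a neighborhood in $\Sigma$ in which almost no point stays under all iterates of $F$. We write $p_{\mathrm u}(N)$ for the (inner) volume of the union of the basins of unstable attractors. Finally, a \textit{cluster} is the set of all oscillators firing at one instant. It is a \textit{leader} if, from some time on, each of its firings follows a pause longer than $2\tau$ in which no oscillator fires.

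\medskip
\noindent\textbf{Theorem.} \textit{Fix $U$ and $\eps\in(0,1)$. There are positive constants $\tau_0,N_0,K,C_1,c_1,c_2,c_3$, depending only on $U$ and $\eps$, such that the following holds for $0<\tau\le\tau_0$.}

\textit{(a) If $N\ge N_0$ and}
\begin{equation}\label{window}
\frac{C_1}{N}\le\tau\le\frac{c_1}{\sqrt{N\ln N}},
\end{equation}
\textit{then}
\begin{equation}\label{main}
p_{\mathrm u}(N)\ge1-2\exp\left(-\frac{c_2}{N\tau^2}\right).
\end{equation}

\textit{(b) Let $N\tau\ge C_1$, with no upper bound on $N$. Every trajectory on which some cluster reaches the size $K(N\tau+1)$ has a leader with at least two members. The initial states of these trajectories have positive volume, and almost all of them lie in basins of unstable attractors.}

\textit{(c) For $U=U_b$ the attractors in (a) and (b) can be taken to be period-one orbits that are reached in finite time. The left inequality in (\ref{window}) may then be replaced by $\tau>\tau_{\mathrm c}$, where}
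\begin{equation}\label{tauc}
\tau_{\mathrm c}=\frac{e^b-e^{b\eps}}{e^b-1}\,
\frac{\sigma}{(1+\sigma)e^{b\eps}-1},\qquad \sigma=1-e^{-b\epshat}.
\end{equation}

\textit{(d) If $N\tau\le c_3$ and the initial phases are distinct, there is no leader with two or more members.}
\medskip

Thus the exceptional fraction tends to zero throughout the range (\ref{window}), and is exponentially small in $N$ at its lower end. By (d), the mechanism of instability sets in at delays of order $1/N$ and no earlier.

We begin the proof with the order of firing. Between pulses, $du_i/dt=f(u_i)$ with the decreasing function $f=U'\circ U^{-1}$. Put $f_0=f(0)$, $f_1=f(1)$, $\gamma=\min|f'|>0$, and
\begin{align}
T_0&=(1-\eps)/f_0, & \theta&=e^{-\gamma T_0/2},\nonumber\\
\lambda&=e^{\gamma\epshat/f_0}, & h&=\tau+1/N .
\end{align}
We take $\tau_0\le T_0/12$. The letter $c$ denotes positive constants that may change from line to line. Like those implicit in $O(\cdot)$, they depend only on $U$ and $\eps$.

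Successive firings of an oscillator are at most $1$ and at least $T_0$ apart. Indeed, during the earliest interspike interval shorter than $T_0$ the oscillator would receive at most one pulse from each other one, and its potential would gain less than $f_0T_0+\eps=1$. Each oscillator therefore has at most one pulse in transit, and two oscillators that fire together remain identical forever.

We shall often use the following rule. As long as neither $i$ nor $j$ fires, the difference $\Delta=u_i-u_j$ is changed by only two kinds of pulses: one from $i$ lowers it by $\epshat$, and one from $j$ raises it by $\epshat$. In between, it keeps its sign and its modulus decays at least as fast as $e^{-\gamma t}$.

Suppose that $j$ fires at time $s$ and $i$ does not, so that $\Delta(s)>0$. Unless $i$ fires in the meantime, $\Delta$ exceeds $-\epshat$ until $s+\tau$ and is positive from then on. Hence the next firing of $i$ comes no later than that of $j$. They coincide only if a pulse arrives at that instant.

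Label the oscillators by decreasing initial phase, and let $t_{i+kN}$ be the $(k+1)$st firing time of oscillator $i$. Before their first firings two oscillators receive the same pulses. Induction therefore gives
\begin{equation}
t_1\le t_2\le t_3\le\cdots,
\end{equation}
and \textit{clusters merge only when a pulse arrives}. The preservation of clusters and of the firing order is due to Wu and Chen \cite{WC}. We write $g_n=t_{n+1}-t_n$ and read the labels of oscillators modulo $N$.

To count pulses, let $a_n$ be the number of $k<n$ with $t_k>t_n-\tau$, and let $d_n$ be the number of pulses arriving exactly at $t_n$. For $n<m$ the number of pulses arriving in $(t_n,t_m]$ is
\begin{equation}\label{P}
P(n,m)=m-n+a_n-a_m .
\end{equation}
This number is contracted from cycle to cycle: \textit{if $n<m<n+N$ and $t_m-t_n\le T_0/2$, then, with $L=f_0/\epshat=O(N)$,}
\begin{multline}\label{C1}
P(n+N,m+N)\le\theta P(n,m)\\+L(t_m-t_n)+1+d_{m+N}.
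\end{multline}
To see this, consider $\Delta=u_n-u_m$. At time $t_m$ it is at most $\epshat P(n,m)+f_0(t_m-t_n)$. At least the time $T_0/2$ passes until $t_{n+N}$, and the pulse of $m$ arrives during this time. Just before $t_{n+N}$ we thus have
\[
\Delta\le\epshat\,[\theta P(n,m)+L(t_m-t_n)+1].
\]
If $t_{m+N}>t_{n+N}$, oscillator $m$ is within this distance of threshold when $n$ has fired. It receives all pulses arriving in the open interval $(t_{n+N},t_{m+N})$ without firing, which gives (\ref{C1}). If the two times coincide, the left side of (\ref{C1}) is zero. Inserting (\ref{P}) and using $a_{n+N}\ge0$, we obtain under the same conditions
\begin{multline}\label{C2}
a_{m+N}+d_{m+N}\ge(1-\theta)(m-n)+\theta(a_m-a_n)\\-L(t_m-t_n)-1 .
\end{multline}

Phase differences, in contrast, are expanded \cite{MS,TWG}. A subthreshold pulse acts as $H(\phi)=U^{-1}(U(\phi)+\epshat)$, with $H'\ge\lambda>1$ and $\epshat/f_0\le H(\phi)-\phi\le\epshat/f_1$. \textit{Suppose that $g_n>0$ and $t_{n+1}+\tau<t_{n+N}$. Then the phase difference $\Phi_n$ of the oscillators $n$ and $n+1$ just before $t_{n+N}$ obeys}
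\begin{equation}\label{E}
\Phi_n\ge\lambda^{I}\,(g_n+J\epshat/f_0).
\end{equation}
Here $J$ counts the pulses received by $n$ in $(t_n,t_{n+1}]$, and $I$ those received by both oscillators in $(t_{n+1},t_{n+N})$.

The bracket in (\ref{E}) is a lower bound for the difference at $t_{n+1}$, and each common pulse multiplies the difference by at least $\lambda$. Only the pair's own pulses need attention. If $g_n\ge\tau$, the pulse of $n$ has already arrived, and that of $n+1$ increases the difference. If $g_n<\tau$, the two pulses arrive a time $g_n$ apart, with no arrival strictly between. We may process common pulses at these two instants before the first and after the second. Phases $(\phi+\xi,\phi)$ with $\xi>0$ then acquire the difference
\[
H(\phi+\xi+g_n)-H(\phi)-g_n\ge\xi .
\]
This proves (\ref{E}). Note that $g_{n+N}=\Phi_n$ if no pulse arrives in $[t_{n+N},t_{n+N+1}]$.

We can now show that, \textit{for $N\ge3$, almost every initial state whose trajectory has a leader with at least two members lies in the basin of an unstable attractor.} Let $V\subset\Sigma$ be the open set where the two largest phases differ by less than $\tau$. Start at a point of $V$ at which this difference, which equals $g_1$, is positive. If $F$ is defined there and maps it into $V$, then the new difference is $g_{N+1}\ge\lambda^{N-2}g_1$, by (\ref{E}) and the firing order. Hence only the null set where the two largest phases coincide can stay in $V$ forever.

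Let $S_i$ be the set of initial states for which oscillator $i$ eventually belongs to a leader with at least two members, and take $i$ as the reference. All limit points of the records then have two phases equal to $1$. If $S_i$ has positive volume, there is a smallest closed set $A_i$ containing these limit points for almost all states in $S_i$. (It is Milnor's likely limit set \cite{Milnor}: remove from $\Sigma$ each member of a countable base that is almost surely free of limit points.) By minimality $A_i$ is an attractor, and it is unstable because $A_i\subset V$.

The next step is to prove that \textit{a cluster with at least $Q=\lceil KNh\rceil$ members forces the existence of a leader}, for any $N$. Let $R=\lceil K_1Nh\rceil$, where the constant $K_1$ is so large that
\begin{equation}\label{R}
L\tau/R\le(1-\theta)/2,\qquad N\tau/R\le T_0/4 .
\end{equation}
Call an index $l$ \textit{crowded} if $a_l+d_l\ge R$, that is, if $l>R$ and $t_{l-R}\ge t_l-\tau$. Let $z$ be the last index in a firing of the large cluster. Since clusters persist, the $Q-R$ indices ending with $z+kN$ are crowded for every $k\ge0$.

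Fix $k$, and let $n$ be the last index before $z+kN$ that is not crowded. As long as all indices in $(n,l]$ are crowded, stepping back by $R$ at a time shows that
\begin{equation}\label{span}
t_l-t_n\le\tau\left(\frac{l-n}{R}+1\right).
\end{equation}
For $l=n+N$ this would contradict $t_{n+N}-t_n\ge T_0$. So there is a first uncrowded index $m_k>z+kN$, and $m_k\le n+N$.

Take any $m$ with $z+kN\le m<m_k$, or take $m=m_k$ if $g_{m_k-1}\le2\tau$. Then
\[
t_m-t_n\le\tau\left(\frac{m-n}{R}+3\right)\le T_0/2,
\]
and hence $Q-R\le m-n<N$. From (\ref{C2}), (\ref{R}), and $a_n<R$ we get
\[
a_{m+N}+d_{m+N}\ge\tfrac12(1-\theta)(Q-R)-R-3L\tau-1 .
\]
The terms $R$, $L\tau$, and $1$ are all $O(Nh)$, so we can fix $K$ such that the right side is at least $R$. Then $m+N$ is crowded.

Consequently the integers $m_k-kN$ do not decrease, and they increase whenever $g_{m_k-1}\le2\tau$. They are bounded by $z+N$. For all large $k$ they are therefore constant, with $g_{m_k-1}>2\tau$. No pulse arrives at the times $t_{m_k}$, so the cluster firing there no longer changes. It is a leader.

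A leader cannot be small, because it would run away from its follower. Let it have $p\le N/2$ members, with $N\ge4$, and let $n$ be the last index in one of its late firings. In (\ref{E}) we have $I\ge N-p-1\ge(N-1)/3$, so that $\Phi_n\ge\Lambda g_n$ with $\Lambda=e^{\gamma\eps/(3f_0)}>1$. The only pulses that can arrive in $[t_{n+N},t_{n+N+1}]$ are the $p$ pulses of the leader. Thus $g_{n+N}=\Phi_n$ if $\Phi_n<\tau$, and otherwise
\[
g_{n+N}\ge\max\{\tau,\ \Lambda g_n-p\epshat/f_1\}.
\]
If $p\epshat/f_1<(\Lambda-1)\tau$, the gap would grow to $\tau$ and then beyond all bounds, although gaps are at most $1$. Therefore
\begin{equation}\label{size}
p\ge\min\{N/2,\ cN\tau\},
\end{equation}
which is at least $2$ when $N\tau\ge C_1$ with $C_1\ge1$ large.

To complete (b), choose $\tau_0\le1/(4K)$, so that $N-1\ge Q$. If all phases but the first start in the interval $(\phi_1-\tau-\epshat/f_0,\ \phi_1-\tau)$, the first pulse makes $N-1$ oscillators fire together. These initial states have positive volume.

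We now ask how often a large cluster arises from random phases. We first show that \textit{there are constants $\eta>0$ and $k_0$ such that, if $h\le\eta$, then with probability at least $1-e^{-cN}$}
\begin{equation}\label{volley}
a_m>\eta N\quad\text{for some }m\le k_0N .
\end{equation}
The idea is that only states close to the asynchronous state can avoid large volleys for long. This is a finite-network, delayed counterpart of the blow-up known for the continuum model without delay \cite{continuum}.

Put $Z=1/U'$, so that $Z'>0$ on $[0,1]$. The integral $\int_0^1d\phi/(T+\eps Z(\phi))$ equals $1/\eps>1$ at $T=0$ and is less than $1$ at $T=1$. Hence for some $T_*\in(0,1)$ there is a solution of
\begin{equation}\label{splay}
\chi'=T_*+\eps Z(\chi),\qquad\chi(0)=0,\quad\chi(1)=1 .
\end{equation}
It is strictly convex, so $\mu=\frac14[\frac12-\chi(\frac12)]$ is positive. By Hoeffding's inequality, the median initial phase satisfies
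\begin{equation}\label{median}
\phi_{\lceil N/2\rceil}(0)\ge\tfrac12-2\mu=\chi(\tfrac12)+2\mu
\end{equation}
with probability at least $1-e^{-8\mu^2N}$. We assume (\ref{median}) and that (\ref{volley}) fails, and derive a contradiction.

Any time interval of length $\tau$ now contains only $O(\eta N)$ of the first $k_0N$ firings. Fix $n\le(k_0-1)N$. For $n\le m\le n+N$ let $y_m$ be the phase of oscillator $n$ just after $t_m$, read as $1$ if $t_m=t_{n+N}$. Then
\begin{equation}\label{y}
y_m=t_m-t_n+\frac{\eps}{N}\sum_{k=n}^{m-1}Z(y_k)+O(\eta).
\end{equation}
Indeed, the pulses received in $(t_n,t_m]$ are those with indices $n\le k<m$, up to $O(\eta N)$ exceptions. We count the pulses arriving exactly at $t_{n+N}$ among the exceptions. Each exception contributes $O(1/N)$. Any other pulse $k$ finds the oscillator at the phase $y_k+O(\eta)$, since only the time $\tau$ and $O(\eta N)$ pulses intervene after $t_k$. It therefore advances the phase by $\eps Z(y_k)/N+O(\eta/N)$.

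By (\ref{splay}), the values $\chi((m-n)/N)$ satisfy (\ref{y}) with $t_m$ replaced by $T_*m/N$. Put $D_m=t_m-T_*m/N$ and $\psi_m=y_m-\chi((m-n)/N)$. Subtraction gives
\begin{equation}\label{psi}
\psi_m=D_m-D_n+\sum_{k=n}^{m-1}\alpha_k\psi_k+O(\eta),
\end{equation}
with $\eps\min Z'\le N\alpha_k\le\eps\max Z'$. We solve this recursion and use $\psi_{n+N}=0$ to find
\[
D_{n+N}-D_n+\sum_{k=n}^{n+N-1}w_k(D_k-D_n)=O(\eta),
\]
where $w_k=\alpha_k\prod_{k<l<n+N}(1+\alpha_l)$. So, up to $O(\eta)$, $D_n$ is a weighted average of $D_{n+1},\dots,D_{n+N}$. Every weight is at least $c/N$, and the last is at least $c$.

This averaging contracts differences backward in time. Let $B_j=\{jN+1,\dots,(j+1)N\}$. Let $M_j$ be the maximum of $D$ on $B_j$ and $M_j-\Omega_j$ its minimum, so that $\Omega_j\le2$. Fix $1\le j<k_0$. Evaluating the average at a maximizer in $B_{j-1}$ and using the last weight gives $M_{j-1}\le M_j+O(\eta)$. The analogous bound holds for the minima.

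After replacing $D$ by $-D$ if necessary, $D\le M_j-\Omega_j/2$ on at least half of the first $\lfloor N/2\rfloor$ indices of $B_j$. These enter the averages for the last $\lfloor N/2\rfloor$ indices of $B_{j-1}$, where therefore $D\le M_j-c\Omega_j+O(\eta)$. Those indices in turn enter the averages for the rest of $B_{j-1}$, where the same bound follows with a smaller $c$. Thus $\Omega_{j-1}\le(1-c)\Omega_j+O(\eta)$, and
\begin{equation}\label{osc}
\Omega_0\le2(1-c)^{k_0-1}+O(\eta),
\end{equation}
with constants independent of $k_0$.

Finally, follow oscillator $m=\lceil N/2\rceil$ from time $0$ to its first firing. For $1\le l\le m$, compare its phase just after $t_l$ (read as $1$ if $t_l=t_m$) with $\chi(1-(m-l)/N)$. As in (\ref{psi}), the differences obey
\begin{multline*}
\psi_l=\phi_m(0)-\chi(\tfrac12)+t_1+D_l-D_1\\+\sum_{k<l}\alpha_k\psi_k+O(\eta).
\end{multline*}
Choose $k_0$ large and $\eta$ small. Then (\ref{median}), (\ref{osc}), and $t_1\ge0$ give $\psi_l\ge\mu$ by induction on $l$. This contradicts $\psi_m=0$ and proves (\ref{volley}).

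A large volley is not yet an exact cluster. To obtain one, let $N$ be large and $\tau\le c_1/\sqrt{N\ln N}$, with $c_1\le1$. Assume that (\ref{volley}) holds but that all clusters forever have fewer than $Q$ members. In particular $d_l<Q$ for all $l$. We show that this requires an improbable initial state.

First, the volley survives for many cycles. Put $R'=\lceil N\sqrt h\rceil$. Suppose that $a_m>R'$, and let $n<m$ be the last index with $a_n\le R'$. The argument for (\ref{span}), with $R'$ in place of $R$, gives $m<n+N$ and $t_m-t_n\le2\sqrt h\le T_0/2$. Since $a_{l+1}\le a_l+1$, we also have $m-n\ge a_m-a_n$. Hence (\ref{C2}) yields
\[
a_{m+N}\ge a_m-O(N\sqrt h).
\]
Let $k_1=\lceil\ln N/\ln(1/\theta)\rceil$, and note that $k_1\sqrt h\to0$ as $N\to\infty$. For the index $m$ of (\ref{volley}) and $\ell=\lfloor\eta N/2\rfloor$, it follows that $a_{m+kN}\ge\ell$ for $0\le k\le k_1$. For these $k$, the firings with indices from $m-\ell+kN$ to $m+kN$ take less than the time $\tau$.

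Second, few pulses arrive during these firings. Their number is at most $N$ for $k=0$. Iterating (\ref{C1}), we find for $k=k_1$ at most
\begin{equation}\label{few}
\theta^{k_1}N+\frac{L\tau+1+Q}{1-\theta}=O(Nh)
\end{equation}
pulses. Yet these firings occur at $\ell/Q\ge c/h$ or more distinct times.

Third, many consecutive firings must therefore be undisturbed by pulses. Fix $\delta=\min\{\eps/f_0,1/e\}$. Call an interval of indices $[i,j]$ a \textit{run} if no pulse arrives in $[t_i,t_j]$ and
\[
g_l<\min\{\tau,\delta/N\}\quad\text{for }i\le l<j .
\]
Its \textit{length} is the number of distinct firing times in it. From the firings considered in (\ref{few}), delete the clusters that fire when a pulse arrives. Cut the remainder at every arrival, at every gap that is too long, and between different blocks $B_k$. There are $O(Nh)$ deletions and cuts, because the total duration is less than $\tau$. Thus some block $B_k$ with $k\le k_0+k_1$ contains a run of length at least $c/(Nh^2)-O(1)$.

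Fourth, runs can be traced back: \textit{if $[i+N,j+N]$ is a run of length $r\ge2$, then $[i,j]$ contains a run of length $r-1$.} Let $i\le l<j$. If $g_{l+N}=0$, then $g_l=0$, since merging requires a pulse. If $g_{l+N}>0$, then $g_l>0$ and $t_{l+N}>t_{l+1}+T_0-\tau>t_{l+1}+\tau$. So (\ref{E}) applies and gives
\[
g_l+J\epshat/f_0\le g_{l+N}<\min\{\tau,\delta/N\}.
\]
Hence $J=0$ and $g_l$ is short enough. The pulse of $l$ itself arrives after $t_{l+1}$. It follows that no pulse arrives in $(t_i,t_j]$, and removing the firings at time $t_i$ leaves the required run.

After at most $k_0+k_1=O(\ln N)$ such steps we arrive at a run in $B_0$. Now $Nh^2\le2c_1^2/\ln N+2/N$. For small $c_1$ and large $N_0$, this run therefore has length at least an integer $r$ that does not depend on the initial state and satisfies
\[
r\ge c/(Nh^2),\qquad r\ge2\ln N+2 .
\]
Neighbors in this run have received identical pulses since time $0$, so their initial phase difference is at most their gap. Hence there are $r$ initial phases whose successive differences are less than $\delta/N$. This has probability at most
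\[
N^r(\delta/N)^{r-1}\le Ne^{1-r}\le e^{-r/2}.
\]
We conclude that a cluster with at least $Q$ members forms with probability at least
\begin{equation}\label{prob}
1-e^{-cN}-e^{-r/2}\ge1-2e^{-c/(Nh^2)} .
\end{equation}
In the range (\ref{window}) we have $h\le2\tau$, and (a) follows from (b).

For the potential (\ref{Ub}) the final state can be identified. Put $x=\phi+x_0$ with $x_0=1/(e^b-1)$. A pulse multiplies $x$ by $\rho=e^{b\epshat}$. Consider a trajectory with a leader after its last merger. In each cycle the clusters $G_1,G_2,\dots$ fire at lags $0=s_1<s_2<\cdots$ behind the leader $G_1$. We show by induction on $j$ that each $s_j$ is eventually constant.

Let $s_1,\dots,s_{j-1}$ be constant. Write $s=s_j$, $q=|G_j|$, and $W=|G_1|+\dots+|G_{j-1}|$. Let $v$ be the number of the $W$ preceding pulses that arrive after $s$. Between two arrival times $v$ is constant. Up to additive constants, the values of $x$ just before $s+\tau$ are then $s$ for $G_1$ and $(1-\rho^v)s$ for $G_j$. The pulses of $G_j$ multiply these values by $\rho^q$ and $\rho^{q-1}$, respectively. The remaining $N-W-q$ pulses multiply their difference by $\rho$ each, whenever they arrive. The difference $X$ just before the next firing of $G_1$ is thus a function of $s$ alone, with
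\begin{equation}
X'(s)=\rho^{N-1-W}(\rho-1+\rho^v).
\end{equation}
Where $s$ passes an arrival time, $G_j$ loses pulses and $X$ jumps upward.

The next lag $s'$ is a nondecreasing function of $X$, hence of $s$, and so the successive lags form a bounded monotone sequence. If $s$ and $s'$ lie in the same open interval free of arrival times, then $s'=\rho^{W-v}X+\mathrm{const}$. This is an affine function of $s$ with slope greater than $\rho^{N-1}>1$. A strictly monotone convergent sequence would end up in one such interval, where its increments would grow. The sequence is therefore eventually constant.

Each interval contains at most one fixed point of $s\mapsto s'$, so only finitely many period-one orbits occur. Almost every initial state concerned reaches one whose basin has positive volume. If its leader has at least two members, this orbit meets $\Sigma$ in $V$ and is an unstable attractor.

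Suppose that the leader is a single oscillator, and take $j=2$. For $0<s<\tau$ we have $X=\rho^{N-2}(2\rho-1)s$, and there is no fixed point. For $s\ge\tau$,
\begin{align*}
X&=\rho^{N-2}[\rho s+(\rho-1)(x_0+\tau)],\\
s'&=\tau+\max\{0,\ 1+x_0-\rho(1+x_0-X+\tau)\}.
\end{align*}
At $s=\tau$ the second entry of the maximum is positive exactly if $\tau>\tau_{\mathrm c}$, and its slope exceeds one. For $\tau>\tau_{\mathrm c}$ there is thus no fixed point at all, and every leader has at least two members. Since $\tau_{\mathrm c}\ge c/N$, we then have $h=O(\tau)$, and (\ref{prob}) completes (c).

It remains to prove (d). Choose $c_3$ so that $N\tau\le T_0/2$ and $\theta(\epshat+f_0\tau)<\epshat$. We claim that $g_{m-1}\le\tau$ implies $g_{m-1+N}\le\tau$. Let $n$ be the smallest index for which $g_n,\dots,g_{m-1}\le\tau$. Then $a_n=0$, $m<n+N$, and $t_m+\tau\le t_n+T_0/2$. Up to time $t_m$, oscillator $n$ has received at most $m-n-1$ pulses since its reset. By the rule for potential differences, $u_n-u_m\le(m-n)(\epshat+f_0\tau)$ at time $t_m+\tau$, and $u_n-u_m<(m-n)\epshat$ just before $t_{n+N}$. The next pulses of the oscillators $n,\dots,m-1$ therefore bring $m$ to threshold by the time $t_{m-1+N}+\tau$, as claimed.

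If the initial phases are distinct, the first two members of a leader must have merged when a pulse arrived. The gap in front of the first member was then at most $\tau$. By the claim it stays so, which contradicts the definition of a leader. This finishes the proof of the theorem.

The threshold (\ref{tauc}) may be compared with the simulations of Ref.~\cite{TWG}, performed at $b=3$, $\eps=0.2$, and $\tau=0.15$. There $\tau_{\mathrm c}\approx0.1505$ for $N=4$ and $\tau_{\mathrm c}\approx0.124$ for $N=5$. So $\tau>\tau_{\mathrm c}$ holds precisely for $N\ge5$, while unstable attractors were found to be absent for $N\le4$. This is only a consistency check. Our constants are not optimized, and the theorem is not claimed to cover these parameters.

We have not proved that $p_{\mathrm u}(N)\to1$ at a fixed delay, as the simulations suggest. The upper bound in (\ref{window}) is used only to produce one large cluster. For a small fixed delay, (b) shows that it would suffice to prove that some cluster grows to the size $K(N\tau+1)$ with probability tending to one. For potentials other than (\ref{Ub}) we do not claim that the attractors are periodic. We also leave open whether a perturbed trajectory, having left an attractor, can later return to it.

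In summary, for every Mirollo--Strogatz potential and every coupling $0<\eps<1$, unstable attractors collect nearly all initial states of a large network whose delay lies in the range (\ref{window}). Random phases produce a large cluster, and this cluster forces a permanent pause in the firing. The group that ends the pause fires without input. It must contain several oscillators to keep its followers locked, and so any perturbation that splits it is amplified.

\end{document}
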